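# Benefit of Positional Encoding: Optimal Adversarial Risk for Transformers under In-Context Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The examples in an in-context regression prompt are exchangeable, so positional encoding (PE) appears to add parameters without adding information. We show that it can nevertheless decide whether robust in-context learning is possible. For a single-layer, single-head Transformer whose $t$ examples are perturbed within Frobenius norm $\varepsilon$, we determine the smallest achievable adversarial risk, up to constants depending on the data dimension. Without PE, this risk vanishes if and only if $\varepsilon=o(t^{1/4}\sqrt{\log t})$. Rotary encodings and additive score biases cannot raise this threshold, whatever the width or readout. A trainable additive PE raises it to $\varepsilon=o(t^{1/2})$, the limit for any predictor. Between the two thresholds, the optimal risk with trainable PE has order $\varepsilon/\sqrt t$, while models without it are asymptotically no better than predicting zero.

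## 1 Introduction

Transformers can infer a task from examples in their prompt, an ability known as in-context learning (ICL). Linear regression with Gaussian data is the standard setting for studying it (Garg et al., 2022). The order of the examples is irrelevant in this setting, and most analyses omit PE.

He and Xing (2025) put a completely trainable PE back into the one-layer model and bounded its clean and adversarial Rademacher complexity. In their bounds, PE contributes an extra term that grows with the attack budget $\varepsilon$. They conclude that trainable PE makes the model more vulnerable, and they argue that rotary encoding (RoPE) avoids its complexity cost. With or without PE, their bounds apply up to $\varepsilon\approx\sqrt t$.

Rademacher complexity controls the difference between training and test risk. It does not say whether the class contains a robust model at all. We therefore ask: **how large an attack on its examples can this Transformer survive, and does PE change the answer?**

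We make three contributions.

First, we find the optimal adversarial risk without PE (Theorem 4.1). The model breaks down at $\varepsilon\asymp t^{1/4}\sqrt{\log t}$. The lower bound also covers RoPE and position-dependent score biases such as ALiBi.

Second, we find the optimal adversarial risk with trainable PE (Theorem 4.2). The breakdown point moves to $\sqrt t$. A model of polynomial size achieves this, as does adversarial empirical risk minimization on polynomially many prompts.

Finally, we identify settings in which the information-theoretic rate $\varepsilon^2/t$ is attained (Proposition 4.2). Neither trainable PE nor RoPE attains it in general, but their combination does. If only covariates or only labels are attacked, no PE is needed.

For $\varepsilon=t^\alpha$, the optimal risks have the following orders.

| Model | $0<\alpha\le\frac16$ | $\frac16<\alpha<\frac14$ | $\frac14<\alpha<\frac12$ |
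|---|---|---|---|
| No PE, or the best score-only encoding | $t^{4\alpha-1}/\log t$ | $t^{4\alpha-1}/\log t$ | $1-o(1)$ |
| Trainable PE | $t^{4\alpha-1}/\log^2t$ | $t^{\alpha-1/2}$ | $t^{\alpha-1/2}$ |
| Trainable PE with RoPE, or the best predictor of any kind | $t^{2\alpha-1}$ | $t^{2\alpha-1}$ | $t^{2\alpha-1}$ |

## 2 Related Works

**Theoretical Analysis of ICL.** Cui et al. (2024), Chen et al. (2024) and J. He et al. (2025) analyze softmax attention on clean regression prompts. In fixed dimension, the single-head and multi-head models compared by Cui et al. both have risk of order $1/t$. Our construction without PE is the kernel smoother of these papers, clipped and tuned to the attack. Our constructions with PE use two familiar devices, one-hot positions and linearization of the softmax (see, e.g., Giannou et al., 2023).

**Expressive Power of PE.** Luo et al. (2022) prove that Transformers whose positional information enters only through the scores are not universal approximators, unlike those with additive PE (Yun et al., 2020). Their separating target depends on position. Our task is permutation invariant, and all the classes we compare solve it on long clean prompts. To our knowledge, no separation between encodings in optimal adversarial risk was known.

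**Adversarial Robustness of ICL.** The closest work is He and Xing (2025), whose architecture and data model we use. Anwar et al. (2025) show that replacing one example, with no size constraint, can force any output from a trained linear Transformer. They also distinguish feature, label and joint attacks. Zhang et al. (2026) bound the risk of linear attention under shifts of the task distribution. Varre et al. (2026) observe that concentrated softmax attention is sensitive to a single token. Our lower bounds hold for every choice of weights and are matched by constructions. Our attack is a sample version of Wasserstein contamination (Chao and Dobriban, 2023), and we use the classical two-point method of robust statistics (Donoho and Liu, 1988).

## 3 Preliminaries

### 3.1 ICL Task and Transformer Architecture

A prompt $X\in\mathbb R^{(t+1)\times(d+1)}$ has rows $z_i=(x_i,y_i)$ for $i\le t$ and $z_{t+1}=z_q=(x_q,0)$. Its first $t$ rows form the context $Z$. Let $h_i$ be the rows of $H=XW_{\rm in}+P\in\mathbb R^{(t+1)\times d_m}$. The model of He and Xing (2025) is

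$$
s_i=\frac{h_{t+1}^\top W_{QK}h_i}{\sqrt{d_m}},\qquad a=\operatorname{softmax}(s_1,\dots,s_{t+1}),\qquad f(Z,x_q)=W_c^\top\sigma\Big(W_V^\top\sum_{i\le t+1}a_ih_i\Big).
$$

Let $\mathcal F_{\rm PE}$ contain all such models, with any width, weights and Lipschitz activation. Let $\mathcal F_{\rm NoPE}$ contain those with $P=0$. By rescaling, a constraint $\|P\|_F\le B_P$ with $B_P>0$ does not change $\mathcal F_{\rm PE}$. All our constructions use $\sigma(u)=\max\{-1,\min\{1,u\}\}$.

**Definition 3.1 (Score-Only Encodings).** The class $\mathcal F_{\rm score}$ consists of the models

$$
s_i=x_q^\top A_iz_i+b_i,\qquad a=\operatorname{softmax}(s),\qquad f(Z,x_q)=\varphi\Big(x_q,\sum_{i\le t+1}a_iz_i\Big),
$$

with arbitrary $A_i\in\mathbb R^{d\times(d+1)}$, $b_i\in\mathbb R$ and Borel $\varphi$.

This class contains $\mathcal F_{\rm NoPE}$ and its versions with RoPE (Su et al., 2021) or ALiBi (Press et al., 2022). It also allows a residual connection and a feed-forward network of any depth.

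### 3.2 Adversarial Risk

We study

$$
R(f)=\mathbb E\sup_{\|\Delta\|_F\le\varepsilon}\big(f(Z+\Delta,x_q)-y_q\big)^2,\qquad R^*(\mathcal F)=\inf_{f\in\mathcal F}R(f).
$$

He and Xing (2025) use the same Frobenius budget, but spend it on the covariates, including the query. We keep the query clean, because moving it leaves an error that does not vanish with $t$ even when the task is known. We let the attacker move both parts of each example, and we treat covariate-only attacks in Section 4.3. We also drop their norm bounds on the weights.

Throughout, $d\ge2$ is fixed, $t\ge t_0$ and $\varepsilon_0\le\varepsilon\le\sqrt t$. The large constants $t_0,\varepsilon_0$, the positive constants $c,C$, and the constants in $\asymp$ depend only on $d$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We write

$$
\rho=\frac{\varepsilon}{\sqrt t},\qquad \omega=\frac{\varepsilon^2}{\sqrt t\,\log t},\qquad \Lambda=\log(e+1/\omega).
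$$

### 3.3 Lower Bound Framework

**Assumption 3.1 (Data Generation Model).** The vectors $\mu\sim\mathcal N(0,I_d/d)$ and $x_1,\dots,x_t,x_q\sim\mathcal N(0,I_d)$ are independent. The labels are $y_i=\mu^\top x_i$ and $y_q=\mu^\top x_q$.

This assumption is in force throughout. The zero predictor has risk $1$. We write $z_i=L_\mu x_i$, where $L_\mu x=(x,\mu^\top x)$.

Fix $f$ and $x_q$. Two contexts are *confusable* if each has an admissible perturbation such that the two predictions coincide. For $0<\delta\le1$, a *$\delta$-move* is a map of one of two kinds:

- the translation $T\mu=\mu+\delta x_q/\|x_q\|$;
- a rotation $T\mu=\mu_0+Q(\mu-\mu_0)$, where $\|\mu_0\|\le1/\delta$, and $Q$ rotates a two-dimensional subspace containing $x_q$ by the angle $\delta$ and fixes its orthogonal complement.

**Proposition 3.1 (Two-Point Bound).** *Let $\|x_q\|\ge1$ and let $T$ be a $\delta$-move. Suppose that for almost every $\|\mu\|\le2$, the contexts of tasks $\mu$ and $T\mu$ can be coupled to be confusable with probability at least $1/2$. Then the conditional risk satisfies $R(f\mid x_q)\ge c\delta^2$.*

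## 4 Main Results

We begin with an elementary benchmark. All proofs are in Appendix B.

**Proposition 4.1 (Benchmark).** *Every predictor has $R(f)\ge c\rho^2$. This remains true if only covariates, or only labels, may be perturbed.*

### 4.1 Adversarial Risk for Transformer without PE

**Theorem 4.1 (Risk without PE).** *We have*

$$
R^*(\mathcal F_{\rm NoPE})\asymp R^*(\mathcal F_{\rm score})\asymp\min\{1,\ \rho^2+\omega^2\Lambda\}.
$$

*If $t\to\infty$ and $\omega\to\infty$, both risks converge to $1$.*

The lower bound combines two attacks. Fix a model in $\mathcal F_{\rm score}$ and a query. For $i\le t$, put

$$
w_i=A_i^\top x_q,\qquad \pi_i=\frac{e^{b_i}}{\sum_{l\le t}e^{b_l}},\qquad \ell_i=\log\frac t{\pi_i},\qquad \kappa(x_q)=\max_{i\le t}\frac{\|w_i\|}{\ell_i}.
$$

Let $o(Z)=\sum_{i\le t+1}a_iz_i$ be the attention output. The number $\kappa$ measures how sharp the attention is. When it is large, one example can capture the head.

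**Lemma 4.1 (Concentrated Attack).** *Suppose $\kappa(x_q)\ge32/\varepsilon$ and $\|x_q\|\le\varepsilon/16$. There is a vector $o^*$, independent of the context, such that every $Z$ with $\max_i\|z_i\|\le\varepsilon/16$ has an admissible perturbation $\Delta$ with $o(Z+\Delta)=o^*$.*

When $\kappa$ is small, the output depends only weakly on the task. Small shifts of many examples can then imitate another task.

**Lemma 4.2 (Diffuse Attack).** *For $B\ge1$ and $\vartheta\in(0,1)$ there are $\gamma_0,K,t_1>0$, depending only on $d,B,\vartheta$, with the following property. Suppose $t\ge t_1$, $\|x_q\|\le B$ and $\gamma:=\kappa(x_q)\log t\le\gamma_0$. Let $Z,Z'$ have rows $Lx_i,L'x_i$, where $\|L\|,\|L'\|\le B$. With probability at least $1-\vartheta$, there is $\Delta$ such that*

$$
o(Z+\Delta)=o(Z'),\qquad \|\Delta\|_F\le K\|L-L'\|\,(\gamma\sqrt t+1).
$$

Avoiding the first attack requires $\gamma\lesssim(\log t)/\varepsilon$, and avoiding the second requires $\gamma\gtrsim\varepsilon/\sqrt t$. These conditions conflict when $\omega$ is large. Both attacks match the attention output exactly, so no readout can undo them.

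### 4.2 Adversarial Risk for Transformer with PE

**Theorem 4.2 (Risk with PE).** *We have*

$$
R^*(\mathcal F_{\rm PE})\asymp\min\{\rho^2+\omega^2,\ \rho\}.
$$

*Risk at most $C\rho$ is attained with width $d_m\le Ct^3$ and weights of magnitude at most $t^C$.*

The gain arises because an additive PE also enters the values. With one-hot positions, the readout sees the individual attention weights. It can therefore compute the empirical variance of the scores $x_q^\top x_i+\lambda y_i$, which estimates

$$
\|x_q+\lambda\mu\|^2=\|x_q\|^2+2\lambda y_q+\lambda^2\|\mu\|^2 .
$$

The attack changes this variance by $O(\rho)$, even when the attention is almost uniform. Solving for $y_q$ gives an error of order $\rho/\lambda+\lambda$, and we take $\lambda=\sqrt\rho$.

The lower bound uses the fact that an additive PE scores the content of every example along one common direction. For a unit vector $\hat w=(v,\lambda)\in\mathbb R^d\times\mathbb R$, define

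$$
\tau_\mu=\|v+\lambda\mu\|,\qquad n_\mu=(v+\lambda\mu)/\tau_\mu,\qquad k_\mu=L_\mu n_\mu .
$$

Here $\tau_\mu$ is the standard deviation of $\hat w^\top z_i$, and it is positive for almost every $\mu$. The next lemma moves the target to first order while moving $\tau_\mu$ only to second order.

**Lemma 4.3 (Tasks with Similar Scores).** *For every $\hat w$, every $x_q\ne0$ and $0<\delta\le1/10$, some $\delta$-move $T$ satisfies, for almost every $\|\mu\|\le2$,*

$$
|\tau_{T\mu}-\tau_\mu|\le\delta^2,\qquad\|k_{T\mu}-k_\mu\|\le C\delta .
$$

The last lemma controls the cost of also matching the attention-weighted mean of the examples.

**Lemma 4.4 (Signal in the Weighted Mean).** *Let $\pi$ be a positive probability vector, $\beta\ge0$, $0<\tau\le3$ and $g\sim\mathcal N(0,I_t)$. There is $\xi=\xi(g)$ with $\|\xi\|\le\varepsilon/4$ such that the weights $p_i=\pi_ie^{\beta(\tau g_i+\xi_i)}$ satisfy $|\langle p,g\rangle|\le C\|p\|\,\varepsilon/\omega$ with probability at least $3/4$.*

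With enough training prompts, the generalization cost of PE does not cancel this gain.

**Corollary 4.1 (Finite Training Sets).** *Fix the activation, the width and the weight bound of the construction in Theorem 4.2. Let $\hat f$ minimize the empirical adversarial loss over this class on $m$ independent prompts. There is $C'=C'(d)$ such that $m\ge t^{C'}$ implies $\mathbb E R(\hat f)\le C\rho$.*

### 4.3 Attaining the Benchmark

**Proposition 4.2.** *Risk at most $C\rho^2$ is attained in each of the following cases.*

1. *The model has no PE, and only covariates or only labels may be perturbed.*
2. *Both may be perturbed, and a sufficiently wide model has a trainable PE together with RoPE having at least $(d+1)(t+1)$ distinct frequencies in $[0,\pi]$.*

The early breakdown in Theorem 4.1 thus comes from having to resist covariate and label perturbations with the same weights.

## 5 Conclusion

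We determined the optimal adversarial risk of a one-layer, single-head Transformer with and without trainable PE. Although the prompt is exchangeable, PE raises the tolerable budget from $t^{1/4}\sqrt{\log t}$ to $t^{1/2}$. This is compatible with a larger generalization gap, and it shows that the gap alone cannot rank encodings by robustness.

Our results concern fixed dimension and weights that may grow with $t$. We have not shown that gradient training finds the robust solution, and we report no experiments. The lower bounds are specific to one head. We do not expect them to hold for two heads, whose difference can imitate linear attention (J. He et al., 2025).

# Appendix

## A Useful Lemmas

**Lemma A.1 (Perturbed Softmax Average).** *Let $(s_i,v_i)_{i\le n}$ be i.i.d. centered jointly Gaussian pairs with variances $\gamma^2,\nu^2$ and covariance $\theta$. Let $0\le h\le\frac14\log n$ and $h'\ge0$. Put*

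$$
D=\frac1n\sum_ie^{s_i+\xi_i-\gamma^2/2},\qquad N=\frac{\sum_ie^{s_i+\xi_i}(v_i+\xi_i')}{\sum_ie^{s_i+\xi_i}} .
$$

*With suprema over $\|\xi\|\le h$ and $\|\xi'\|\le h'$, we have $\|\sup D^{-1}\|_{L^8}\le Ce^{C\gamma^2}$ and*

$$
\big\|\sup|N-\theta|\big\|_{L^4}\le Ce^{C\gamma^2}\frac{\nu(1+h)+h'}{\sqrt n},\qquad
\big\|\sup|\log D|\big\|_{L^4}\le Ce^{C\gamma^2}\frac{1+h}{\sqrt n}.
$$

*Proof.* Jensen's inequality gives $D^{-1}\le\exp(\gamma^2/2-\frac1n\sum_is_i+h/\sqrt n)$, which proves the first claim.

Let $E_i=e^{s_i-\gamma^2/2}$ and $Y_i=E_i(v_i-\theta)$. Then $\mathbb EE_i=1$, $\mathbb EY_i=0$ and $\|Y_i\|_{L^8}\le C\nu e^{C\gamma^2}$. The power series of $\cosh$ gives $\sum_i(\cosh4\xi_i-1)\le\cosh(4h)-1\le n$, so $\frac1n\sum_ie^{4|\xi_i|}\le4$. Using $|e^u-1|\le|u|e^{|u|}$ and Hölder's inequality with exponents $2,4,4$,

$$
D|N-\theta|\le\Big|\frac1n\sum_iY_i\Big|+\frac{Ch}{\sqrt n}\Big(\frac1n\sum_iY_i^4\Big)^{1/4}+\frac{Ch'}{\sqrt n}\Big(\frac1n\sum_iE_i^4\Big)^{1/4}.
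$$

By the Marcinkiewicz–Zygmund inequality, the first term has $L^8$ norm at most $C\|Y_1\|_{L^8}/\sqrt n$. The two fourth roots have $L^8$ norms at most $\|Y_1\|_{L^8}$ and $\|E_1\|_{L^8}$. Cauchy–Schwarz gives the bound on $N$.

The same argument bounds $\|\sup|D-1|\|_{L^8}$ by $Ce^{C\gamma^2}(1+h)/\sqrt n$. Finally, $|\log D|\le|D-1|\max\{1,D^{-1}\}$. ∎

**Lemma A.2 (One-Hot Positions).** *A model in $\mathcal F_{\rm PE}$ can realize any scores $s_i=w(x_q)^\top z_i+b_i(x_q)$ with $w$ and $b_i$ affine. Its output can be any finite sum of terms $\psi(u)$, where $u$ is affine in $(\sum_ia_iz_i,\,a)$ and $\psi$ is bounded, continuous and piecewise linear with finitely many pieces. The width needed is $O(t)$ plus the total number of pieces.*

*Proof.* Take $h_i=(z_i,\mathbf e_i,0)$, where $\mathbf e_i$ is the $i$th basis vector of $\mathbb R^{t+1}$. The vector $h_{t+1}$ contains $x_q$ and a constant $1$, so the scores are bilinear in $(h_{t+1},h_i)$. The attention output is $(\sum_ia_iz_i,a,0)$, and $\sum_ia_i=1$ supplies biases. Each $\psi$ is a constant plus one scaled and shifted copy of $\sigma$ per bounded piece. ∎

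## B Proofs

### B.1 Proof of Propositions 3.1 and 4.1

**Proof of Proposition 3.1.** Let $J(\mu)=x_q^\top(T\mu-\mu)$. For a translation, $J\ge\delta$. For a rotation, $J$ is Gaussian with standard deviation $2\sin(\delta/2)\|x_q\|/\sqrt d\ge c\delta$. Since $\mathbb P(\|\mu\|\le2)\ge3/4$, the set $E=\{\|\mu\|\le2,\ |J|\ge c\delta\}$ has probability at least $1/2$ for small $c$. Its volume is therefore at least a constant.

Let $r(\mu)$ be the risk given $\mu$ and $x_q$. The adversarial losses of two confusable contexts sum to at least $J^2/2$, so $r(\mu)+r(T\mu)\ge J^2/4$. The map $T$ preserves volume, and $\|T\mu\|\le3$ on $E$. The density of $\mu$ is bounded below on the ball of radius $3$. Hence

$$
R(f\mid x_q)\ge c\int_E\big(r(\mu)+r(T\mu)\big)\,d\mu\ge c\delta^2 . \qquad∎
$$

**Proof of Proposition 4.1.** Let $\|x_q\|\ge1$ and $\delta=\rho/\sqrt{2d}$. For label attacks, use the translation and keep the covariates. For covariate attacks, use the rotation with $\mu_0=0$ and couple $(x_i,y_i)$ with $(Qx_i,y_i)$. In both cases the contexts differ by at most $\delta(\sum_i\|x_i\|^2)^{1/2}$. By Markov's inequality, this is at most $\varepsilon$ with probability at least $1/2$. Apply Proposition 3.1. ∎

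### B.2 Proof of Lemmas in Section 4.1

Put $\pi_q=e^{s_{t+1}}/\sum_{l\le t}e^{b_l}$, which does not depend on the context. The output $o(Z)$ is the unique solution $o$ of

$$
\pi_q(z_q-o)+\sum_{i\le t}\pi_ie^{w_i^\top z_i}(z_i-o)=0. \tag{1}
$$

**Proof of Lemma 4.1.** Let $r=\varepsilon/16$, and let $j$ maximize $\log\pi_i+r\|w_i\|$. Since $r\kappa\ge2$, the maximum is at least $2\log t$. Hence $Y:=r\|w_j\|\ge2\log t$. Define

$$
z^*=\frac{2r\,w_j}{\|w_j\|},\qquad M=\pi_je^{2Y},\qquad o^*=\frac{\pi_qz_q+Mz^*}{\pi_q+M},\qquad\beta=w_j^\top(z^*-o^*).
$$

None of these depends on the context. Since $\|z_q\|\le r$, we have $\|o^*\|\le2r$, $\|z^*-o^*\|\le3r$ and $\beta\ge0$.

By the choice of $j$, every clean example satisfies $\pi_ie^{w_i^\top z_i}\le\pi_je^Y=Me^{-Y}$. Therefore $u=M^{-1}\sum_{i\ne j}\pi_ie^{w_i^\top z_i}(z_i-o^*)$ satisfies

$$
\|u\|\le3rte^{-Y}\le3r/t,\qquad|w_j^\top u|\le3tYe^{-Y}\le1/e .
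$$

Replace $z_j$ by $o^*+\xi$. Equation (1) then holds at $o=o^*$ exactly when

$$
e^{w_j^\top\xi-\beta}\,\xi=z^*-o^*-u. \tag{2}
$$

The function $s\mapsto se^{s-\beta}$ tends to infinity. At $s=\beta-1$ it equals $(\beta-1)/e\le\beta-w_j^\top u$. It therefore equals $\beta-w_j^\top u$ at some $s\ge\beta-1$.

Set $\xi=e^{\beta-s}(z^*-o^*-u)$. Then $w_j^\top\xi=s$, so (2) holds. Also $\|\xi\|\le e(3r+3r/t)\le9r$. Row $j$ moves by at most $r+2r+9r\le\varepsilon$. ∎

**Proof of Lemma 4.2.** Write $\delta=\|L-L'\|\le2B$ and take $\gamma_0\le1/(6B)$. The constants $K$ below depend on $d,B,\vartheta$, and they do not increase when $\gamma_0$ is decreased.

*(i) A good event.* Put

$$
S=\sum_i\pi_i\|w_i\|(1+\|x_i\|)^2e^{B\|w_i\|\|x_i\|}.
$$

Call $i$ heavy if $\pi_i\ge t^{-5}$, and light otherwise. A heavy index has $\|w_i\|\le6\gamma\le1/B$, so the heavy terms of $S$ have total expectation at most $K\gamma$.

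The event $\max_i\|x_i\|\le\log t$ has probability tending to one. On it, $B\|w_i\|\|x_i\|\le\ell_i/4$. Also $\|w_i\|\le\gamma\ell_i\le4\gamma e^{\ell_i/4}$. A light index has $\pi_ie^{\ell_i/2}=\sqrt{t\pi_i}\le t^{-2}$. The light terms of $S$ thus sum to at most $4\gamma(1+\log t)^2/t$.

Let $I$ be the set of heavy indices with $\|x_i\|\le K$. Light indices carry at most a fraction $t^{-4}$ of $\sum_i\pi_i$, and of $\sum_i\pi_i^2$. By Markov's inequality, for large $K$ the following hold together with probability at least $1-\vartheta$:

$$
S\le K\gamma,\qquad\Big\|\sum_i\pi_ix_i\Big\|\le K\|\pi\|,\qquad\sum_{i\in I}\pi_i\ge\frac12,\qquad\sum_{i\in I}\pi_i^2\ge\frac{\|\pi\|^2}2 .
$$

*(ii) The discrepancy.* Let $o'=o(Z')$. For small $\gamma_0$,

$$
\sum_i\pi_ie^{w_i^\top z_i'}\ge1-BS\ge\frac12,\qquad\Big\|\sum_i\pi_ie^{w_i^\top z_i'}z_i'\Big\|\le BK+B^2S .
$$

The vector $o'$ is a convex combination of $z_q$ and the ratio of these two sums, so $\|o'\|\le K$. Define $F_i(z)=e^{w_i^\top z}(z-o')$. Its Jacobian satisfies

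$$
\|\nabla F_i(z)-I_{d+1}\|\le\|w_i\|\,e^{\|w_i\|\|z\|}\,(2\|z\|+\|o'\|). \tag{3}
$$

Write $\sum_i\pi_i(F_i(z_i')-F_i(z_i))=G_0+G_1$, where $G_0=(L'-L)\sum_i\pi_ix_i$. Then $\|G_0\|\le K\delta\|\pi\|$. Integrating (3) along the segments from $z_i$ to $z_i'$ gives $\|G_1\|\le K\delta S\le K\delta\gamma$.

*(iii) Exact correction.* For $i\in I$, set

$$
u_i=\frac{\pi_iG_0}{\sum_{l\in I}\pi_l^2}+\frac{G_1}{\sum_{l\in I}\pi_l}.
$$

Then $\sum_{i\in I}\pi_iu_i=G_0+G_1$ and $\|u_i\|\le K\delta(\pi_i/\|\pi\|+\gamma)$.

For $i\in I$, both $\|z_i\|$ and $\|u_i\|$ are at most $K$, and $\|w_i\|\le6\gamma_0$. For small $\gamma_0$, the right side of (3) is therefore at most $1/2$ within distance $2\|u_i\|$ of $z_i$. The map

$$
\xi\mapsto u_i-\big(F_i(z_i+\xi)-F_i(z_i)-\xi\big)
$$

is then a contraction of the ball $\|\xi\|\le2\|u_i\|$ into itself. Its fixed point $\Delta_i$ satisfies $F_i(z_i+\Delta_i)=F_i(z_i)+u_i$.

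Set $\Delta_i=0$ outside $I$. Then $\sum_i\pi_iF_i(z_i+\Delta_i)=\sum_i\pi_iF_i(z_i')$, so $o'$ solves (1) for $Z+\Delta$. Finally, $\|\Delta\|_F^2\le4\sum_{i\in I}\|u_i\|^2\le K\delta^2(1+\gamma^2t)$. ∎

### B.3 Proof of Theorem 4.1

Since $\mathcal F_{\rm NoPE}\subseteq\mathcal F_{\rm score}$, it suffices to prove the lower bounds for $\mathcal F_{\rm score}$ and the upper bound for $\mathcal F_{\rm NoPE}$.

**Lower bound.** By Proposition 4.1, we only need $R(f)\ge c\min\{1,\omega^2\Lambda\}$. Note that $1\le\Lambda\le\log t$, and let $C_0$ be a large constant. If $\varepsilon\le C_0\sqrt{\log t}$, then $\omega^2\Lambda\le C_0^2\rho^2$ and we are done. Assume $\varepsilon>C_0\sqrt{\log t}$.

Let $\kappa_*=\max_{i\le t}\|A_i\|/\ell_i$. Let $v$ be a top left singular vector of a maximizing $A_i$. Then $\kappa_*|v^\top x_q|\le\kappa(x_q)\le\kappa_*\|x_q\|$.

*Case 1: $\kappa_*\ge32/(\varepsilon\sqrt\Lambda)$.* Consider the queries with $v^\top x_q\in[\sqrt\Lambda,\sqrt\Lambda+1]$ whose component orthogonal to $v$ has norm at most $1$. They have probability at least

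$$
ce^{-\Lambda}\ge c\min\{1,\omega\}\ge c\min\{1,\omega^2\Lambda\}.
$$

For large $C_0$, Lemma 4.1 applies to each of them. Moreover, given any $\|\mu\|\le2$, we have $\max_i\|z_i\|\le\varepsilon/16$ with probability at least $1/2$. The attacker then forces a prediction $y_0$ that depends only on $x_q$. By the symmetry $\mu\mapsto-\mu$,

$$
R(f\mid x_q)\ge\tfrac12\mathbb E_\mu\big[(y_0-\mu^\top x_q)^2\mathbf 1_{\|\mu\|\le2}\big]\ge\tfrac12\mathbb E_\mu\big[(\mu^\top x_q)^2\mathbf 1_{\|\mu\|\le2}\big]\ge c .
$$

*Case 2: $\kappa_*<32/(\varepsilon\sqrt\Lambda)$.* Consider the queries with $1\le\|x_q\|\le2$. They have $\gamma\le64\log t/(\varepsilon\sqrt\Lambda)$. If $\varepsilon\le t^{1/8}$, then $\Lambda\ge\frac14\log t$ and $\gamma\le128/C_0$. Otherwise $\gamma\le64t^{-1/8}\log t$. In both cases Lemma 4.2 applies with $B=4$ and $\vartheta=1/2$, once $C_0$ and $t_0$ are large.

Take $L=L_\mu$ and $L'=L_{T\mu}$, where $\|\mu\|\le2$ and $T$ is the translation by $\delta$. With probability at least $1/2$, the outputs can be matched at cost at most

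$$
C\delta\Big(\frac{\varepsilon}{\omega\sqrt\Lambda}+1\Big).
$$

This is at most $\varepsilon$ for $\delta=c\min\{1,\omega\sqrt\Lambda\}$. Proposition 3.1 finishes the case.

**Convergence to 1.** Let $t,\omega\to\infty$ and fix $B,\vartheta$. Suppose $\|x_q\|\le B$ and $\|L_\mu\|\le B$.

If $\kappa(x_q)\ge32/\varepsilon$, Lemma 4.1 applies with probability tending to one, because eventually $\varepsilon\ge t^{1/4}$. Otherwise $\gamma\le32(\log t)/\varepsilon\to0$. Lemma 4.2 with $L'=0$ then forces the output $o(0)$ at cost at most $KB(32\varepsilon/\omega+1)=o(\varepsilon)$.

Eventually, and uniformly over models, the attacker thus forces a prediction depending only on $x_q$ with probability at least $1-\vartheta$. The symmetry argument gives

$$
\liminf R^*(\mathcal F_{\rm score})\ge(1-\vartheta)\,\mathbb E\big[y_q^2\,\mathbf 1\{\|x_q\|\le B,\ \|L_\mu\|\le B\}\big].
$$

Let $B\to\infty$ and $\vartheta\to0$. The zero predictor gives the matching upper bound $1$.

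**Upper bound.** For $0<\eta\le c$ and $M\ge1$, take

$$
s_i=\eta x_q^\top x_i,\qquad f=M\sigma\Big(\frac1{\eta M}\sum_{i\le t}a_iy_i\Big),
$$

where $x_{t+1}=x_q$. This model has no PE. Let $\varepsilon_x$ and $\varepsilon_y$ bound the Frobenius norms of the covariate and label perturbations.

Condition on $\mu$ and $x_q$, and suppose that $h:=\eta\|x_q\|\varepsilon_x\le\frac14\log t$. Apply Lemma A.1 with $v_i=y_i$, $\gamma=\eta\|x_q\|$, $\nu=\|\mu\|$, $\theta=\eta y_q$ and $h'=\varepsilon_y$. Before clipping, the prediction is $(1-a_{t+1})N/\eta$, and $a_{t+1}\le e^{\eta\|x_q\|^2}/(tD)$. Thus

$$
|f-y_q|\le|N/\eta-y_q|+a_{t+1}|y_q|+(|y_q|-M)_+ .
$$

If $h>\frac14\log t$, use $|f-y_q|\le2M+(|y_q|-M)_+$ instead.

For small $c$, the exponential factors are integrable in $x_q$. Also $\mathbb E(|y_q|-M)_+^2\le\mathbb Ey_q^4/M^2$. Therefore

$$
R(f)\le C\Big[\frac{1+\varepsilon_y^2}{\eta^2t}+\frac{\varepsilon_x^2}t+\frac1{M^2}+M^2\,\mathbb P\big(4\eta\varepsilon_x\|x_q\|>\log t\big)\Big]. \tag{4}
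$$

For $\omega\le1$, put $\varepsilon_x=\varepsilon_y=\varepsilon$, $M=1/\omega$ and $\eta=c\min\{1,\log t/(\varepsilon\sqrt\Lambda)\}$. For small $c$, the probability in (4) is at most $Ce^{-4\Lambda}\le C\omega^4$. Hence $R(f)\le C(\rho^2+\omega^2\Lambda)$. For $\omega>1$, use the zero predictor. ∎

### B.4 Proof of Lemmas in Section 4.2

**Proof of Lemma 4.3.** Primes denote quantities at $\mu'=T\mu$.

If $|\lambda|\le\delta$, use the translation. The vector $v+\lambda\mu$ moves by at most $\delta^2$, and its norm stays above $\|v\|-3\delta>1/2$. Hence $|\tau'-\tau|\le\delta^2$ and $\|n'-n\|\le4\delta^2$. It follows that $\|k'-k\|\le C\delta$.

If $|\lambda|>\delta$, use a rotation about $\mu_0=-v/\lambda$. Then $v+\lambda\mu'=Q(v+\lambda\mu)$, so

$$
\tau'=\tau\le3,\qquad\|n'-n\|\le\delta,\qquad\mu'-\mu=(\tau/\lambda)(n'-n).
$$

The first $d$ coordinates of $k'-k$ are $n'-n$. Since $(n'-n)^\top n'=\|n'-n\|^2/2$, the last coordinate satisfies

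$$
|(\mu'-\mu)^\top n'+\mu^\top(n'-n)|\le\frac{3\delta^2}{2|\lambda|}+2\delta\le4\delta . \qquad∎
$$

**Proof of Lemma 4.4.** Recall that $\varepsilon/\omega=\sqrt t\,(\log t)/\varepsilon\ge\log t$.

Suppose $\beta\ge4(\log t)/\varepsilon$. Let $j$ maximize $\pi_ie^{\beta\tau g_i}$. Set $\xi_j=\varepsilon/4$, and set all other coordinates to zero. Then $p_i\le p_j/t$ for $i\ne j$, so $|\langle p,g\rangle|\le2\|p\|\max_i|g_i|$. The maximum is at most $2\sqrt{\log t}$ with probability at least $3/4$.

Otherwise set $\xi=0$ and $\gamma=\beta\tau\le12(\log t)/\varepsilon$. It suffices to show that $|\langle p,g\rangle|\le C\|p\|(\gamma\sqrt t+1)$. If $\gamma\ge1$, this follows from Cauchy–Schwarz, since $\mathbb P(\|g\|\le2\sqrt t)\ge3/4$.

If $\gamma<1$, then $\langle p,g\rangle$ has mean $\gamma e^{\gamma^2/2}$ and variance at most $C\|\pi\|^2$. Since $\|\pi\|\ge t^{-1/2}$, Chebyshev's inequality gives $|\langle p,g\rangle|\le C\|\pi\|(\gamma\sqrt t+1)$ with probability at least $7/8$. By Jensen's inequality,

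$$
\|p\|^2\ge\|\pi\|^2\exp\Big(2\gamma\sum_i\frac{\pi_i^2}{\|\pi\|^2}g_i\Big).
$$

The sum is a centered Gaussian with variance at most $1$. Hence $\|p\|\ge c\|\pi\|$ with probability at least $7/8$. ∎

### B.5 Proof of Theorem 4.2

**Lower bound.** Fix a model and a query with $\|x_q\|\ge1$. Since $h_{t+1}$ is now fixed, the scores have the form $s_i=\beta\hat w^\top z_i+b_i$. Here $\beta\ge0$, the unit vector $\hat w$ and the numbers $b_i$ do not depend on the context. The attention output is $W_{\rm in}^\top\sum_ia_iz_i+P^\top a$. Two contexts therefore give the same prediction if they agree on

$$
(\hat w^\top z_i)_{i\le t}\qquad\text{and}\qquad\sum_{i\le t}e^{s_i}z_i . \tag{5}
$$

Let $\delta=c\min\{\sqrt\rho,\omega\}$ and take $T$ from Lemma 4.3. Fix $\|\mu\|\le2$ with $\tau_\mu>0$, and use primes for $T\mu$.

With $g_i=n^\top x_i$, we have $z_i=g_ik+\zeta_i$, where $\zeta_i=L_\mu(I_d-nn^\top)x_i$. The $\zeta_i$ are independent, centered and independent of $g$. They satisfy $\hat w^\top\zeta_i=0$ and $\mathbb E\|\zeta_i\|^2\le C$. Also $k=\tau\hat w+k_\perp$ with $k_\perp\perp\hat w$. Couple the second context through the same $g$, so that $z_i'=g_ik'+\zeta_i'$.

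Take $\xi$ and $p$ from Lemma 4.4 with $\pi_i\propto e^{b_i}$. Perturb the two contexts by

$$
\Delta_i=\xi_i\hat w-\frac{p_i}{\|p\|^2}\sum_lp_l\zeta_l,
$$

$$
\Delta_i'=\big(\xi_i+(\tau-\tau')g_i\big)\hat w-\frac{p_i}{\|p\|^2}\Big(\sum_lp_l\zeta_l'+\langle p,g\rangle(k_\perp'-k_\perp)\Big).
$$

In both perturbed contexts, row $i$ has component $\tau g_i+\xi_i$ along $\hat w$. The weights $e^{s_i}$ therefore agree and are proportional to $p_i$. In both contexts, the $p$-weighted sum of the orthogonal components equals $\langle p,g\rangle k_\perp$. So the statistics (5) agree.

It remains to check the budget. Given $g$, we have $\mathbb E\|\sum_lp_l\zeta_l\|^2\le C\|p\|^2$, and likewise for $\zeta'$. Also $\mathbb E\|g\|^2=t$. By Markov's inequality and Lemmas 4.3 and 4.4, with probability at least $1/2$,

$$
\max\{\|\Delta\|_F,\|\Delta'\|_F\}\le\frac\varepsilon4+C\Big(1+\delta^2\sqrt t+\frac{\delta\varepsilon}\omega\Big)\le\varepsilon .
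$$

The last step holds for large $\varepsilon_0$ and small $c$. Proposition 3.1 gives $R(f)\ge c\min\{\rho,\omega^2\}$. Together with Proposition 4.1, this proves the lower bound.

**Upper bound $C\rho$.** Let $\lambda=\sqrt\rho\ge t^{-1/4}$ and $\eta=t^{-5}$. Put $u_i=(x_q,\lambda)^\top z_i$, computed from the perturbed prompt. Using Lemma A.2, choose

$$
s_i=\eta^2u_i+\eta x_{q,i}\quad(i\le d),\qquad s_i=\eta^2u_i\quad(d<i\le t+1).
$$

Let bars denote averages over $I=\{d+1,\dots,t\}$, and define

$$
U_i=\frac{(t+1)(a_i-\bar a)}{\eta^2}\quad(i\in I),\qquad V_j=\frac{(t+1)(a_j-\bar a)}\eta\quad(j\le d).
$$

Let $\psi$ interpolate $u\mapsto u^2$ linearly on $[-t,t]$ with mesh $1/t$, and let it be constant outside this interval. The model is

$$
f=\frac1{2\lambda}\Big(\frac1{|I|}\sum_{i\in I}\psi(U_i)-\sum_{j\le d}\psi(V_j)\Big).
$$

It has width $O(t^3)$ and weights at most $t^C$, and $|f|\le Ct^3$.

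Consider the event that the clean prompt has $\|x_q\|\le\log t$ and $\max_i\|z_i\|\le\sqrt t$. The probability of its complement decays faster than every power of $t$, so the complement contributes $O(1/t)$ to the risk. On the event, every admissible attack leaves $|u_i|\le t/4$ and $|s_i|\le\eta t$. By the mean value theorem,

$$
(t+1)(a_i-a_l)=(s_i-s_l)(1+O(\eta t)).
$$

Averaging over $l\in I$ gives $U_i=u_i-\bar u+O(t^{-3})$ and $V_j=x_{q,j}+O(t^{-3})$. All these values lie in $[-t,t]$, where $|\psi(u)-u^2|\le t^{-2}$. Writing $\hat\tau^2=|I|^{-1}\sum_{i\in I}(u_i-\bar u)^2$, we obtain

$$
f=\frac{\hat\tau^2-\|x_q\|^2}{2\lambda}+O(1/t).
$$

Given $\mu$ and $x_q$, the clean $u_i$ with $i\in I$ are i.i.d. $\mathcal N(0,\tau^2)$, where $\tau=\|x_q+\lambda\mu\|$. The clean $\hat\tau$ is thus within $C\tau/\sqrt t$ of $\tau$ in $L^4$. As a function of $(u_i)_{i\in I}$, the statistic $\hat\tau$ is $|I|^{-1/2}$-Lipschitz. An attack therefore changes it by at most $C(1+\|x_q\|)\rho$. Integrating over $\mu$ and $x_q$ gives

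$$
\mathbb E\sup_\Delta(\hat\tau^2-\tau^2)^2\le C\rho^2. \tag{6}
$$

Since $(\tau^2-\|x_q\|^2)/(2\lambda)=y_q+\lambda\|\mu\|^2/2$, we conclude that $R(f)\le C(\rho^2/\lambda^2+\lambda^2+1/t)\le C\rho$.

**Upper bound $C(\rho^2+\omega^2)$.** Split the context into blocks $I_0,\dots,I_d$ of nearly equal size. Put $x_{q,0}=0$ and $\eta=c\min\{1,(\log t)/\varepsilon\}$. Choose

$$
s_i=\eta y_i+x_{q,j}-\log|I_j|\qquad(i\in I_j),
$$

and for now set $s_{t+1}=-\infty$. Define

$$
M_j=\sum_{i\in I_j}a_i,\qquad\hat x_j=\log(M_j/M_0),\qquad\hat\mu=\eta^{-1}\sum_ia_ix_i .
$$

Given $\mu$, apply Lemma A.1 within each block, with scores $\eta y_i$ and with each covariate coordinate as the value. The parameters are $\gamma=\eta\|\mu\|$, $\nu=1$, $h=\eta\varepsilon\le\frac14\log|I_j|$ and $h'=\varepsilon$. The covariances are the coordinates of $\eta\mu$.

The vector $\eta\hat\mu$ is a convex combination of the softmax averages of the blocks. Also $\hat x_j-x_{q,j}=\log D_j-\log D_0$, where $D_j$ is the quantity $D$ for block $j$. For small $c$ we can integrate over $\mu$, which gives

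$$
\big\|\sup_\Delta\|\hat\mu-\mu\|\big\|_{L^4}\le C\rho/\eta,\qquad\big\|\sup_\Delta\|\hat x-x_q\|\big\|_{L^4}\le C\rho .
$$

Hence $\hat\mu^\top\hat x$, clipped to $[-1/\rho,1/\rho]$, has risk at most $C\rho^2/\eta^2\le C(\rho^2+\omega^2)$.

It remains to approximate this predictor within $\mathcal F_{\rm PE}$. If uniformly bounded predictors converge uniformly on compact sets of prompts, their adversarial risks converge, by dominated convergence. We use this fact three times.

1. The readout is a bounded continuous function of $(\hat\mu,M_0,\dots,M_d)\in\mathbb R^d\times(0,\infty)^{d+1}$. Apply compactly supported cutoffs, extend periodically, and take Fejér sums. This makes the readout a locally uniform limit of uniformly bounded trigonometric polynomials.
2. In a fixed such polynomial, replace each sine and cosine by its piecewise linear interpolant on a long interval with a fine mesh, extended by constants.
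3. Replace $s_{t+1}=-\infty$ by a large negative constant.

By Lemma A.2, the resulting model lies in $\mathcal F_{\rm PE}$. ∎

### B.6 Proof of Corollary 4.1

The parameters range over a cube whose dimension and side length are at most $t^C$. Softmax and $\sigma$ are Lipschitz, and $|f|\le t^C$. The adversarial loss is therefore Lipschitz in the parameters with constant $t^C(1+\|X\|_F+|y_q|)^4$. The second moment of this constant is polynomial in $t$.

Dudley's entropy integral over the cube bounds the expected Rademacher complexity of the loss class by $t^C/\sqrt m$. Symmetrization and Theorem 4.2 give $\mathbb ER(\hat f)\le C\rho+t^C/\sqrt m$. Since $\rho\ge t^{-1/2}$, the claim follows. ∎

### B.7 Proof of Proposition 4.2

For part 1, use (4) with $M=\sqrt t$. If $\varepsilon_x=0$, take $\eta=c$. If $\varepsilon_y=0$, take $\eta=c/\varepsilon$, so that the probability in (4) is $O(t^{-2})$. In both cases $R(f)\le C\rho^2$.

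For part 2, use the embedding of Lemma A.2. A rotary plane of frequency $\theta$ can contribute to $s_i$ any multiple of $\cos((t+1-i)\theta)$ times the product of one query feature and one key feature. For $t+1$ distinct frequencies in $[0,\pi]$, the matrix $(\cos n\theta_j)_{0\le n,j\le t}$ is invertible, because $\cos n\theta$ is a polynomial of degree $n$ in $\cos\theta$. Hence $t+1$ planes can give this product an arbitrary coefficient at each position.

Apply this to the $d+1$ products $x_{q,1}x_{i,1},\dots,x_{q,d}x_{i,d}$ and $1\cdot y_i$. With $\eta=t^{-5}$, we obtain

$$
s_i=\eta^2\big(x_q,(-1)^i\big)^\top z_i .
$$

Apply the variance readout of Appendix B.5 separately to the even and the odd context positions. By the argument for (6), the two readouts estimate $\|x_q+\mu\|^2$ and $\|x_q-\mu\|^2$ with adversarial mean squared error at most $C\rho^2$. One quarter of their difference estimates $y_q$ with risk at most $C\rho^2$. ∎
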